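\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Lacunary optimal sets and the threshold $2+\sqrt5$ in one-dimensional parabolic bilinear optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the equation $\partial_tu-\partial^2_{xx}u=mu+f(t,x,u)$ on the circle, with a time-independent control $0\le m\le1$ of prescribed mass and a payoff that increases with $u$. Mazari proved that every maximiser is the indicator function of a measurable set. We determine how far this conclusion can be improved under his hypotheses, which allow $f$ to be merely bounded and measurable in $x$. A non-trivial set is optimal for some admissible data if and only if its essential boundary has finitely many accumulation points and approaches them along Hadamard lacunary sequences. We then find the amount of heterogeneity at which infinitely many components appear. For the total population size in the equation $\partial_tu-\partial^2_{xx}u=u(b(x)+m-u)$, the number of components is bounded \emph{a priori} when $\osc b\le\omega<2+\sqrt5$, in terms of $\omega$, $\|b\|_\infty$, the horizon and the initial datum. For every $\omega>2+\sqrt5$ and every positive constant initial datum, there are a background with $\osc b\le\omega$ and a mass for which the unique optimal set has infinitely many components.
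\end{abstract}

\section{Introduction}

\subsection{Scope of the paper and informal statement of the results}

Let $\T=\R/2\pi\mathbb Z$ and $Q=(0,T)\times\T$. A resource distribution $m=m(x)$ acts on a population density $u_m$ through
\begin{equation}\label{state}
\partial_tu_m-\partial^2_{xx}u_m=mu_m+f(t,x,u_m)\ \text{ in }Q,\qquad u_m(0,\cdot)=u^0,
\end{equation}
and one maximises
\[
\J(m)=\iint_Qj_1(t,x,u_m)+\int_\T j_2(x,u_m(T,\cdot))
\]
under pointwise and mass constraints on $m$. Mazari \cite[Theorem 1]{M} showed that, when $j_1$ and $j_2$ increase with $u$, every maximiser has the form $\one_E$. His theorem says nothing about $E$ beyond measurability, and the conclusion of \cite{M} asks for the topology of this set.

One might expect $E$ to be always a finite union of intervals. One might also expect that, with measurable coefficients, any measurable set can occur. Both guesses are wrong. The optimal sets are exactly those whose switching points accumulate at finitely many places, with Hadamard gaps. Moreover, accumulation requires the growth rate to oscillate by at least $2+\sqrt5$, the control having amplitude $1$. This constant is sharp, already for the total population size in the logistic equation.

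\subsection{Model and main results}

\subsubsection{The parabolic equation}

\paragraph{Admissible controls.} For $V_0\in(0,2\pi)$ let
\[
\M=\Big\{m\in L^\infty(\T):\ 0\le m\le1,\ \int_\T m=V_0\Big\}.
\]
A set $E$ is \emph{optimal} if $\one_E$ maximises $\J$ over $\M$. Sets are identified up to null sets, and $\osc$ is the essential supremum minus the essential infimum.

\paragraph{Admissible data.} We call the data \emph{admissible} if they satisfy the hypotheses of \cite{M}, which are the following.
\begin{itemize}
\item $u^0\in C^2(\T)$ and $\min u^0>0$.
\item $f$ is measurable in $x$, $C^1$ in $t$, and $C^2$ and uniformly Lipschitz in $u$. The derivatives $\partial_tf$, $\partial^2_{uu}f$ are bounded on bounded sets. The function $f(\cdot,\cdot,0)$ is bounded and non-negative, and $f\le-u$ for $u\ge\kappa$, for some $\kappa>0$.
\item $j_1$ is $C^1$ in $(t,x)$ and $C^2$ in $u$, and $j_2$ is $C^2$. The functions $\partial_tj_1$ and $\partial_u^kj_i$, $k\le2$, are bounded on bounded sets. Both $\partial_uj_1$ and $\partial_uj_2$ are non-negative, and one of them is positive for $u>0$.
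\end{itemize}
By comparison, all the states take their values in a fixed interval $[\underline u,\overline u]\subset(0,\infty)$, with $\overline u=\max(\|u^0\|_\infty,\kappa)$.

\paragraph{Logistic non-linearities.} As in \cite{M}, we regard $f=u(b(x)-c(x)u)$ as admissible when $b,c\in L^\infty(\T)$ and $\inf c>0$. Indeed, let $\kappa=\max(\|u^0\|_\infty,(1+\|b\|_\infty)/\inf c)$. Replace $u^2$ by a smooth Lipschitz function that equals $u^2$ on $[0,\kappa]$ and is at least $\kappa u$ for $u\ge\kappa$. This makes $f$ admissible and does not change the states.

\subsubsection{Main results}

We write $\partial E$ for the \emph{essential} boundary of $E$. It is the closed set of points all of whose neighbourhoods meet both $E$ and $\T\setminus E$ in positive measure. The distance on $\T$ is denoted by $|y-y'|$.

\begin{definition}
A set $E\subset\T$ is \emph{lacunary} if there are a non-empty finite set $A\subset\partial E$ and $\gamma>0$ such that
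\begin{equation}\label{lac}
|y-y'|\ge\gamma\dist(y,A)\qquad\text{for all distinct }y,y'\in\partial E.
\end{equation}
\end{definition}

Equivalently, $\partial E$ has finitely many accumulation points $a$ and, on each side from which it accumulates at $a$, its consecutive points eventually satisfy $|y_{k+1}-a|\le q|y_k-a|$ for some $q<1$.

\begin{theorem}\label{T1}
Let $E\subset\T$ be measurable, with $V_0=|E|\in(0,2\pi)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $E$ is optimal for some admissible data.
\item[(ii)] $E$ is lacunary.
\item[(iii)] For every $T>0$ there are $b,c\in L^\infty(\T)$ with $\inf c>0$, and a constant $y_{\rm ref}$, with the following property. For $f=u(b-cu)$ and $u^0\equiv1$, one has $\sup_{m\in\M}\|u_m\|_\infty<y_{\rm ref}$, and $\one_E$ is the unique minimiser of $\iint_Q(u_m-y_{\rm ref})^2$ over $\M$.
\end{enumerate}
\end{theorem}

Thus an optimal control can switch at the points $2^{-k}$, or at the points $1/k!$. It cannot switch at the points $1/k$, at the points $e^{-\sqrt k}$, or on a Cantor set.

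To measure the roughness of $f$, set
\[
\beta(t,x,v)=\frac12\Big(\frac{f(t,x,v)}v+\partial_uf(t,x,v)\Big),\qquad
\omega(f)=\sup\ \lim_{r\to0}\ \osc_{I_r}\beta(t,\cdot,v).
\]
The supremum is over $t\in[0,T]$, $v\in[\underline u,\overline u]$, $a\in\T$, and the two choices $I_r=(a,a+r)$ and $I_r=(a-r,a)$.

\begin{theorem}\label{T2}
If the data are admissible and $\omega(f)<2+\sqrt5$, then every optimal set is a finite union of intervals.
\end{theorem}

In particular, this holds if $\beta$ has one-sided limits in $x$ everywhere, however large its jumps.

\paragraph{Sharpness in a spatial ecology problem.} Suppose that $m$ is added to a given background $b$, and that the payoff is the total population size:
\begin{equation}\label{pop}
\partial_tu_m-\partial^2_{xx}u_m=u_m(b+m-u_m),\qquad \J(m)=\iint_Qu_m+\int_\T u_m(T,\cdot).
\end{equation}
For $b=0$ this is the model problem of \cite{M}. Here $\omega(f)\le\osc b$.

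\begin{theorem}\label{T3}
Consider \eqref{pop} with any $T>0$.
\begin{enumerate}
\item[(i)] Let $u^0$ be admissible, $B>0$ and $\omega<2+\sqrt5$. There is $N=N(T,u^0,B,\omega)$ such that, for every $V_0$ and every $b$ with $\|b\|_\infty\le B$ and $\osc b\le\omega$, every optimal set is a union of at most $N$ intervals.
\item[(ii)] Let $u^0$ be a positive constant and $\omega>2+\sqrt5$. There are $r,q\in(0,1)$ and $b\in L^\infty(\T)$, with $\|b-u^0\|_\infty\le3$ and $\osc b\le\omega$, such that
\[
E=\bigcup_{k\ge0}\big(rq^{2k+1},\,rq^{2k}\big)
\]
is the unique optimal set for $V_0=|E|$. For the same $V_0$, there is a sequence of trigonometric polynomials $b_n$, obeying the same two bounds, along which the number of components of the optimal sets tends to infinity.
\end{enumerate}
\end{theorem}

\begin{remark}
By the last assertion, the threshold is also visible for analytic backgrounds. It is the value at which the uniform bound on the number of components is lost. We do not decide the case $\omega=2+\sqrt5$.
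\end{remark}

\subsection{Comments on the proofs}

The proof in \cite{M} shows that $\J$ is convex along rapidly oscillating directions. We need the exact size of this convexity, for finite perturbations. If $S$ is the switching function at $m^*$ and $H'=m-m^*$, we prove
\[
\J(m)-\J(m^*)=\int_\T SH'+\int_\T SH^2+O\big(\|H\|_{L^1}\|H\|_{L^2}\big).
\]
For a suitably normalised switching function $\Phi$, optimality at small scales therefore amounts to
\begin{equation}\label{heur}
\int|\Phi||H'|\ge\frac12\int H^2.
\end{equation}
Moving a little mass between two switching points bounds the slopes of $\Phi$ from below. Since $\Phi''$ is bounded, this gives lacunarity. The converse rests on a Hardy inequality.

In problem \eqref{pop}, $-\Phi''-\one_E$ has the same local oscillation as $b$ near $\partial E$. The threshold is thus the least oscillation that lets $\Phi$ change sign infinitely often while satisfying \eqref{heur}. Let $\ph=(1+\sqrt5)/2$. The extremal arch of $\Phi$ consists of two parabolas with second derivatives $\ph$ and $-\ph^2$, and $\ph+\ph^2=2+\sqrt5$. The lower bound uses only infinitesimal perturbations, whereas the example has to beat every competitor. The two bounds meet because the extremal arch admits an exact calibration (Lemma \ref{arch}).

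\subsection{Relationship with shape optimisation}

By \cite{M}, the shape functional $E\mapsto\J(\one_E)$ attains its maximum among measurable sets of given volume. Theorem \ref{T2} gives a condition under which it does so among sets of finite perimeter. In the example of Theorem \ref{T3}(ii), the problem posed among sets of finite perimeter has no solution. Indeed, such sets approximate $E$ in measure, and $E$ is the only maximiser.

\subsection{Bibliographical references and comments}

\paragraph{Elliptic problems.} The idea that monotone bilinear problems are convex at small scales is due to Mazari, Nadin and Privat \cite{MNP}. The closest regularity theory is that of Ferreri, Mazari-Fouquer and Prunier \cite{FMP}. They recast elliptic problems as unstable free boundary problems, in the line of \cite{MW,CKT}, and prove in particular that in dimension two the optimal boundary is a finite union of smooth curves. The logarithmic change of variable, and the use of an equation for the switching function together with a stability condition, appear in \cite{FMP}, and we use both.

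For the stationary one-dimensional logistic problem without background, Heo and Lee \cite{HL} describe the optimal controls of bounded variation and solve the case of small mass. We also recall a preprint of Nadin on fragmentation and $BV$ regularity for that problem. We have not been able to consult it, and nothing below depends on it.

\paragraph{Parabolic problems and chattering.} The bang-bang theorem of \cite{M} was extended to time-dependent controls in \cite{M2}. Geometric accumulation of switching \emph{times} is Fuller's phenomenon \cite{F}. Christof \cite{C} constructed a boundary control problem for the heat equation whose solution switches infinitely often in time. Like him, we choose the switching function first and the data afterwards. His problem is convex, so first order conditions imply optimality. Here they do not, and the failure of concavity is what restricts the optimal sets.

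\section{Proof of Theorem \ref{T1}}

We write $\|\cdot\|_p$ for the norm of $L^p(\T)$ and use subscripts for derivatives. Let
\[
X=L^2(0,T;H^2(\T))\cap H^1(0,T;L^2(\T)).
\]
This space embeds in $C([0,T];H^1(\T))$, and compactly in $C(\overline Q)$. The right-hand side of \eqref{state} is uniformly bounded, so the states form a bounded subset of $X$.

\subsection{The switching function}

Fix $m^*\in\M$ and put $u=u_{m^*}$. The functions $f,\beta,j_1,j_2$ and their derivatives are evaluated along $u$. The adjoint state $p\in X$ and the switching function $S\in H^2(\T)$ are defined by
\[
-p_t-p_{xx}=(m^*+\partial_uf)p+\partial_uj_1,\quad p(T)=\partial_uj_2,\qquad S=\int_0^Tup\,dt.
\]
By the maximum principle $p>0$ for $t<T$, so that $\min S>0$. The two equations give
\begin{equation}\label{Seq}
-S''=2Sm^*+2\int_0^Tup\,\beta\,dt+\int_0^Tu\,\partial_uj_1\,dt+\mathcal B(u,p),
\end{equation}
where $\mathcal B(u,p)=\int_0^T(up_t-u_tp-2u_xp_x)\,dt$.

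\begin{lemma}\label{bil}
$\mathcal B$ is a continuous bilinear map from $X\times X$ to $H^1(\T)$.
\end{lemma}

The proof is in Appendix \ref{A1}. Since $\partial^2_{uu}j_1$ is bounded, $\partial_uj_1$ is a uniform limit of difference quotients of $j_1$, and so it is continuous in $(x,u)$. Hence the last two terms of \eqref{Seq} are continuous, and $S\in W^{2,\infty}(\T)$.

\subsection{A second order expansion of $\J$}

\begin{proposition}\label{exp}
Let $m^*,m\in\M$, let $h=m-m^*$, and let $H$ be any periodic primitive of $h$. Then
\[
\Big|\J(m)-\J(m^*)-\int_\T Sh-\int_\T SH^2\Big|\le C\|H\|_1\|H\|_2.
\]
The constant depends only on $T$, $u^0$, $\underline u$, $\overline u$, and bounds on $[\underline u,\overline u]$ for $f,j_1,j_2$ and their first two derivatives in $u$.
\end{proposition}

\begin{proof}
The function $w=\log(u_m/u)\in X$ vanishes at $t=0$ and solves
\[
w_t-w_{xx}=\mathfrak b\,w_x+h+F,\qquad \mathfrak b=\frac{u_x}u+\frac{(u_m)_x}{u_m}=2\frac{u_x}u+w_x.
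\]
Here $F=f(t,x,u_m)/u_m-f(t,x,u)/u$, so $|F|\le C|w|$ and $F=(\partial_uf-f/u)w+O(w^2)$. It follows that
\[
(uw)_t-(uw)_{xx}-(m^*+\partial_uf)\,uw=u\big(h+w_x^2+O(w^2)\big).
\]
Multiply by $p$ and integrate. Since $u_m-u=uw+O(w^2)$, we obtain
\begin{equation}\label{exp1}
\J(m)-\J(m^*)=\int_\T Sh+\iint_Qup\,w_x^2+O\Big(\sup_t\|w(t)\|_2^2\Big).
\end{equation}

Let $\overline H$ be the mean of $H$, and define the periodic function $W$ by $W'=\overline H-H$, $W(0)=0$. Then $-W''=h$ and $\|W\|_\infty+\|W'\|_1\le C\|H\|_1$. The difference $\xi=w-W$ satisfies
\[
\xi_t-\xi_{xx}=\mathfrak b\,\xi_x+\mathfrak b\,W'+F,\qquad \xi(0)=-W.
\]
Test this equation with $\xi$, and use $|\int\mathfrak bW'\xi|\le C\|\mathfrak b\|_\infty\|H\|_1\|\xi\|_{H^1}$. Young's inequality gives
\[
\frac d{dt}\|\xi\|_2^2+\|\xi_x\|_2^2\le C\big(1+\|\mathfrak b(t)\|_\infty^2\big)\big(\|\xi\|_2^2+\|H\|_1^2\big).
\]
The bound on the states in $X$ controls $\int_0^T\|\mathfrak b\|_\infty^2\,dt$. By Gronwall's lemma,
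\[
\sup_t\|w(t)\|_2+\|w_x+H\|_{L^2(Q)}\le C\|H\|_1.
\]
Inserting this in \eqref{exp1} proves the proposition.
\end{proof}

\subsection{Optimal sets are lacunary}\label{nec}

Let $m^*=\one_E$ be a maximiser. Proposition \ref{exp}, applied to $m^*+th$ with $t\to0$, shows that $m^*$ maximises $m\mapsto\int Sm$ over $\M$. By the bathtub principle there is a level $S_*\in[\min S,\max S]$ such that
\[
\Phi:=\frac{S-S_*}{2S_*}
\]
is non-negative a.e.\ on $E$ and non-positive a.e.\ off $E$. In particular $\Phi=0$ on $\partial E$. We put $M=\|\Phi''\|_\infty$ and $s(y)=|\Phi'(y)|$.

For $h=m-m^*$ we have $\int Sh=-2S_*\int|\Phi||h|$. Suppose that $H$ is supported in an arc of length $\ell$ that meets $\partial E$. On this arc $|\Phi|\le C\ell$, and $\|H\|_1\le\sqrt\ell\,\|H\|_2$. Optimality and Proposition \ref{exp} then give a constant $C_*$ such that
\begin{equation}\label{loc}
\int_\T|\Phi||h|\ge\frac12\big(1-C_*\sqrt\ell\,\big)\int_\T H^2.
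\end{equation}

\begin{lemma}\label{two}
If $y,y'\in\partial E$ and $|y-y'|\le1$, then
\[
s(y)+s(y')\ge\big(1-C_*|y-y'|^{1/2}\big)|y-y'|.
\]
\end{lemma}

\begin{proof}
Let $U,U'$ be small disjoint open arcs centred at $y,y'$. We claim that for every small $\e>0$ there is $F'\subset U'\cap E$ with
\[
|F'|=\e,\qquad\int_{F'}|\Phi|\le\frac{\e^2}2\sup_{U'}|\Phi'|.
\]
If $\Phi$ vanishes on a subset of $U'\cap E$ of positive measure, take $F'$ in that subset. Otherwise $\Phi$ is positive somewhere in $U'$. As $\Phi(y')=0$, there is then an interval in $U'$ on which $\Phi>0$ and which ends at a zero of $\Phi$. Take for $F'$ its part of length $\e$ next to that zero.

In the same way we find $F\subset U\setminus E$. Apply \eqref{loc} to $h=\one_F-\one_{F'}$, for which $|H|\le\e$, with equality between $U$ and $U'$. Divide by $\e^2/2$ and let $U,U'$ shrink.
\end{proof}

\begin{proof}[Proof of (i)$\Rightarrow$(ii)]
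If $\partial E$ is finite, take $A=\partial E$. Otherwise let $A$ be its set of accumulation points. By Rolle's theorem,
\[
s(y)\le M|y-y'|\qquad\text{for distinct }y,y'\in\partial E,
\]
so $s=0$ on $A$. Choose $\ell_0\in(0,1]$ with $C_*\sqrt{\ell_0}\le1/2$. By Lemma \ref{two}, distinct points of $A$ are more than $\ell_0$ apart, so $A$ is finite. If $y\in\partial E$ and $\dist(y,A)\le\ell_0$, the same lemma gives
\[
\tfrac12\dist(y,A)\le s(y)\le M|y-y'|\qquad\text{for all }y'\in\partial E\setminus\{y\}.
\]
The other points of $\partial E$ are isolated and finite in number. This proves \eqref{lac}.
\end{proof}

\subsection{Construction of data for a given lacunary set}

We now prove (ii)$\Rightarrow$(iii). Let $E$ satisfy \eqref{lac} and put $d(x)=\dist(x,A)$.

\paragraph{A function with the prescribed signs.} The set $\partial E$ is countable and has at least two points, and $\one_E$ is a.e.\ constant on each component $I=(y,y')$ of its complement. On such a component define
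\[
\Phi_0(x)=\pm D(x)\frac{(x-y)(y'-x)}{|I|},\qquad D(x)=\prod_{a\in A}\Big|\sin\frac{x-a}2\Big|,
\]
with the sign $+$ exactly when $I\subset E$. Put $\Phi_0=0$ on $\partial E$.

The function $D$ is comparable to $d$, and $d\le(1+1/\gamma)|I|$ on $I$ by \eqref{lac}. Hence $|\Phi_0''|\le C$ and $|\Phi_0'|\le Cd$ on $I$, uniformly in $I$. Each $y\in\partial E\setminus A$ separates two components of opposite signs, so the one-sided derivatives at $y$ agree. Thus $\Phi_0\in W^{2,\infty}(\T)$, and
\begin{equation}\label{low}
|\Phi_0(x)|\ge C^{-1}d(x)\dist(x,\partial E).
\end{equation}

\begin{lemma}\label{hardy}
There is $C_1$ such that, for every $L>0$ and every $\zeta\in H^1(\T)$ vanishing on $A$,
\[
\int_\T\big(|\zeta|-L|\Phi_0|\big)_+\le\frac{C_1}L\int_\T\zeta'^2.
\]
\end{lemma}

The proof is in Appendix \ref{A2}. For each $a\in A$ choose a smooth function $\chi_a$ equal to $1$ at $a$ and to $0$ on $A\setminus\{a\}$. Put $\Pi z=z-\sum_az(a)\chi_a$, and let $C_2$ satisfy $\|(\Pi z)'\|_2^2\le C_2\|z\|_{H^1}^2$. We set
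\[
L=4C_1C_2,\qquad\eta=\tfrac14\tanh(96L\Phi_0)\in W^{2,\infty}(\T).
\]
Since $\tanh t\ge\frac12\min(t,1)$ for $t\ge0$, we have $|\eta|/12\ge\min(L|\Phi_0|,1/96)$. If $|h|\le1$ and $|\Pi z|\le1/96$, it follows that
$|h\,\Pi z|\le|\eta||h|/12+(|\Pi z|-L|\Phi_0|)_+$. By Lemma \ref{hardy},
\begin{equation}\label{dual}
\int_\T h\,\Pi z\le\frac1{12}\int_\T|\eta||h|+\frac14\|z\|_{H^1}^2.
\end{equation}

\paragraph{Choice of the coefficients.} Let $K$ be large. The constants $C$ below do not depend on $K$. For $c\in L^\infty(\T)$ with $K/2\le c\le2K$, let $p_c$ solve
\[
-p_t-p_{xx}+cp=K,\qquad p(T)=0.
\]
By comparison, $0\le p_c\le2$ and $|p_c-p_{\tilde c}|\le(4/K)\|c-\tilde c\|_\infty$. As $|\eta|\le1/4$, the map
\[
c\longmapsto\frac{K+\eta''-p_c(0,\cdot)/T}{1+\eta}
\]
is a contraction of $\{K/2\le c\le2K\}$ for large $K$. Let $c$ be its fixed point and $p=p_c$. Both $\int_0^Tp\,dt$ and $T(1+\eta)$ solve $-Y''+cY=KT-p(0,\cdot)$. Therefore
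\begin{equation}\label{intp}
\int_0^Tp\,dt=T(1+\eta).
\end{equation}
We take $b=c-\one_E$ and $y_{\rm ref}=1+4/K$. The state associated with $\one_E$ is then the constant $1$.

\paragraph{Global optimality.} Let $m\in\M$, and put $h=m-\one_E$, $z=u_m-1$ and $\mathcal C=\int|\eta||h|$. Then
\begin{equation}\label{zeq}
z_t-z_{xx}=u_m(h-cz)=h+(h-cu_m)z,\qquad z(0)=0.
\end{equation}
By comparison $|z|\le2/K$, which proves the claim on $y_{\rm ref}$.

The function $w=\log u_m$ satisfies $w\le z\le w+z^2$, and hence $w_t-w_{xx}+cw\le h+w_x^2$. Multiply by $p$ and use \eqref{intp} together with $\int(1+\eta)h=-\mathcal C$. For large $K$ this gives
\begin{equation}\label{first}
K\iint_Qz\le-T\mathcal C+3\iint_Qz_x^2+K\iint_Qz^2.
\end{equation}

Let $N_0=\|z\|_{L^2(Q)}$ and $N_1=\|z\|_{L^2(0,T;H^1)}$. Test \eqref{zeq} with $\sigma(t)\chi_a(x)$, where $\sigma\in C_c^\infty(0,T)$ has integral $1$. This shows $|\int h\chi_a|\le CKN_0$. Moreover $\int_0^T|z(t,a)|\,dt\le CN_0^{1/2}N_1^{1/2}$.

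Now test \eqref{zeq} with $z$. For large $K$ we have $h-cu_m\le0$, and \eqref{dual} applies to $z(t)$. Therefore
\begin{align*}
\iint_Qz_x^2\le\iint_Qhz&\le\frac T{12}\mathcal C+\frac14N_1^2+CKN_0^{3/2}N_1^{1/2}\\
&\le\frac T{12}\mathcal C+\frac12N_1^2+CK^{4/3}N_0^2.
\end{align*}
It follows that $3\iint z_x^2\le\frac T2\mathcal C+CK^{4/3}N_0^2$. With \eqref{first}, we conclude that
\[
\iint_Q\big[(u_m-y_{\rm ref})^2-(1-y_{\rm ref})^2\big]=N_0^2-\frac8K\iint_Qz\ge\frac{4T}{K^2}\,\mathcal C+\big(1-CK^{-2/3}\big)N_0^2.
\]
For large $K$ this is positive unless $h=0$, because $\eta\ne0$ a.e. This proves (iii).

Finally, (iii) implies (i). Take $j_2=0$, and let $j_1$ be a smooth function with positive derivative that equals $-(u-y_{\rm ref})^2$ on the range of the states. The proof of Theorem \ref{T1} is complete.

\section{Proofs of Theorems \ref{T2} and \ref{T3}}

We shall use the identities $\ph^2=\ph+1$, $1/\ph=\ph-1$ and $\ph^3=2\ph+1=2+\sqrt5$.

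\subsection{Counting switching points below the threshold}

For $0\le\omega<\ph^3$ define
\[
\vartheta(\omega)=\frac\omega{2\ph}-\frac{\omega-1}{4\ph^2},\qquad\e(\omega)=\frac{1-\vartheta(\omega)}2.
\]
The function $\vartheta$ is increasing and equals $1$ at $\ph^3$, so $\e(\omega)>0$. Note also that $\vartheta(\omega)\ge\omega/(4\ph)$. We keep the notation of Section \ref{nec}.

\begin{lemma}\label{count}
Let $E$ be optimal and $0\le\omega<\ph^3$. Let $I$ be an open arc with
\[
|I|\le1,\qquad C_*\sqrt{|I|}\le\e(\omega),\qquad\osc_I(\Phi''+\one_E)\le\omega.
\]
Then $I$ contains at most $3+2M/\e(\omega)$ points of $\partial E$.
\end{lemma}

\begin{proof}
Since $E$ is lacunary, an infinite $I\cap\partial E$ would contain arbitrarily long strings of consecutive points. It is therefore enough to bound a finite string. Place the origin at a point of the string where $s$ takes its least value $\sigma$. Let $0=y_0<y_1<\dots<y_k$ be the points of the string from there on. By symmetry, it suffices to prove $k\le1+M/\e$, where $\e=\e(\omega)$.

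Put $\ell_i=y_i-y_{i-1}$, $s_i=s(y_i)$ and $g_i(\tau)=-|\Phi|''(y_{i-1}+\tau\ell_i)$ for $0<\tau<1$. On $[y_{i-1},y_i]$ the function $\Phi$ keeps one sign and vanishes at both ends. Hence
\begin{equation}\label{slopes}
s_i=\ell_i\int_0^1\tau g_i\,d\tau,\qquad s_{i-1}=\ell_i\int_0^1(1-\tau)g_i\,d\tau.
\end{equation}
Choose $\theta$ with $\theta\le-\Phi''-\one_E\le\theta+\omega$ on $I$. Then $0\le g_i+\mu_i\le\omega$, where $\mu_i=-1-\theta$ on the intervals of $E$ and $\mu_i=\theta+\omega$ on the others. The two kinds of interval alternate, and the two values add up to $\omega-1$. So $\mu_i\ge(\omega-1)/2$ for every second index $i$. We call such indices \emph{good}.

For $0\le\lambda\le1$, \eqref{slopes} yields
\[
s_i-\lambda s_{i-1}=\ell_i\int_0^1\big((1+\lambda)\tau-\lambda\big)g_i\,d\tau\le\ell_i\Big(\frac\omega{2(1+\lambda)}-\mu_i\frac{1-\lambda}2\Big).
\]
Taking $\lambda=1$ and summing, we get $s_i\le\sigma+\omega y_i/4$ for all $i$. Taking $\lambda=1/\ph$ at a good index, we then get
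\[
s_i\le\vartheta\ell_i+\frac1\ph\Big(\sigma+\frac\omega4y_{i-1}\Big)\le\sigma+\vartheta y_i.
\]
Lemma \ref{two} gives $s_i+\sigma\ge(1-\e)y_i$. Hence $0<\e y_i\le2\sigma$ at every good index. On the other hand $\sigma\le s_j\le M\ell_j/2$ for all $j\ge1$, so $2i\sigma\le My_i$. Thus every good index satisfies $i\le M/\e$, and $k\le1+M/\e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Fix $\omega\in(\omega(f),\ph^3)$ and $a\in\partial E$. We have $S(a)=S_*$, the functions $u,p$ are continuous, and $\beta$ is uniformly Lipschitz in $v\in[\underline u,\overline u]$. So \eqref{Seq} gives, essentially uniformly as $x\to a$,
\[
-\Phi''(x)-\one_E(x)=\int_0^T\frac{(up)(t,a)}{S_*}\,\beta\big(t,x,u(t,a)\big)\,dt+\mathrm{const}+o(1).
\]
The weight $(up)(\cdot,a)/S_*$ is a probability density. By dominated convergence, the oscillation of the left-hand side is at most $\omega$ on $(a,a+r)$ and on $(a-r,a)$ when $r$ is small. By Lemma \ref{count}, $a$ is isolated in $\partial E$. The compact set $\partial E$ is therefore finite.
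\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}(i)]
For problem \eqref{pop}, identity \eqref{Seq} reads
\begin{equation}\label{Spop}
-S''=2S(b+m^*)+\mathcal R(u,p),\qquad\mathcal R(u,p)=\mathcal B(u,p)+\int_0^T(u-3u^2p)\,dt.
\end{equation}
The functions $u$ and $p$ are bounded in $X$ and bounded away from $0$, in terms of $T,u^0,B$ only. Hence $1/S_*$, $M$, $C_*$ and $\|\mathcal R\|_{H^1}$ are bounded in the same terms. We have
\[
-\Phi''-\one_E=b+2\Phi\,(b+\one_E)+\mathcal R/(2S_*).
\]
On an arc $I$ that meets $\partial E$, the oscillation of this function is at most $\omega+C\sqrt{|I|}$. So Lemma \ref{count} applies, with $(\omega+\ph^3)/2$ in place of $\omega$, to all such arcs shorter than a length depending only on $T,u^0,B,\omega$. It remains to cover $\T$ by arcs of that size.
\end{proof}

The rest of this section proves Theorem \ref{T3}(ii).

\subsection{Computations on a single interval}

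For $0\le x\le1$ define the extremal arch
\begin{equation}\label{psi}
\psi(x)=\max_{0\le G\le1-x}\Big(xG-\frac{G^2}{2\ph}\Big)=
\begin{cases}
\ph x^2/2&\text{if }x\le\ph^{-2},\\
x(1-x)-(1-x)^2/(2\ph)&\text{if }x\ge\ph^{-2}.
\end{cases}
\end{equation}
It is $C^1$ and positive on $(0,1)$, and
\[
\psi(0)=\psi'(0)=\psi(1)=0,\qquad\psi'(1)=-1,\qquad\psi''\in\{\ph,-\ph^2\}.
\]
Because $\psi'(0)=0$, we need a corrector in order to glue arches together. For $0<\delta\le1/4$, put $\alpha=1+\delta$, $\alpha'=1+1/\delta$ and
\[
\rho(x)=x(1-x)\big(\alpha(1-x)+\alpha'x\big).
\]

\begin{lemma}\label{arch}
Let $\Gamma$ be non-increasing, $1$-Lipschitz and compactly supported on $[0,\infty)$. Put $a=\Gamma(0)$ and $g=-\Gamma'$. Then
\begin{equation}\label{elem}
\int xg\ge\frac{a^2}2,\qquad\int x^2g\ge\int\Gamma^2\ge\frac{a^3}3.
\end{equation}
If moreover $\Gamma(1)=0$, then
\begin{align}
\int_0^1\psi g&\ge\frac12\int_0^1\Gamma^2-\min\Big(\frac{a^3}{6\ph},\ 3a\int_0^1\Gamma^2\Big),\label{cal}\\
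\int_0^1\rho g&\ge(1-2\delta)\frac{a^2}2.\label{cor}
\end{align}
\end{lemma}

\begin{proof}
We have $\Gamma\ge(a-x)_+$ and $\int xg=\int\Gamma$. Also, as $0\le g\le1$,
\[
\int\Gamma^2=2\int g(x)\int_0^xyg(y)\,dy\,dx\le\int x^2g.
\]
This proves \eqref{elem}.

Now let $\Gamma(1)=0$, so that $0\le\Gamma\le1-x$ on $[0,1]$. By \eqref{psi},
\begin{equation}\label{pt}
x\Gamma g\le\psi g+\frac{\Gamma^2g}{2\ph}.
\end{equation}
Since $\int x\Gamma g=\frac12\int\Gamma^2$ and $\int\Gamma^2g=a^3/3$, this gives the first bound in \eqref{cal}.

For the second bound, put $x_*=\ph^{-2}$ and $a_*=\Gamma(x_*)$. On $[x_*,1]$ we integrate \eqref{pt}, at a loss of $a_*^3/(6\ph)$. On $[0,x_*]$ we apply \eqref{elem} to $(\Gamma-a_*)_+$ and use $a_*x\le x^2/(2\ph)+\ph a_*^2/2$:
\[
\int_0^{x_*}x\Gamma g=\frac12\int_0^{x_*}(\Gamma-a_*)^2+a_*\int_0^{x_*}xg\le\int_0^{x_*}\psi g+\frac\ph2a_*^2(a-a_*).
\]
The total loss is at most $aa_*^2$, and $a_*^2\le\ph^2\int\Gamma^2\le3\int\Gamma^2$. This proves \eqref{cal}.

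On $[0,1/\alpha]$ the function $\rho(x)/(\alpha x)=(1-x)(1-x+x/\delta)$ is concave, with end values $1$ and $(1+\delta^2)/\alpha^2$. On $[1/\alpha,1]$ we have $\rho(x)\ge\alpha'(1-x)x^2$. Since $\alpha^{-2}\ge1-2\delta$, we get $\rho\ge(1-2\delta)\alpha x$ on the first interval and $\rho\ge(1-2\delta)\alpha'(1-x)$ on the second. If $a_1,a_2$ are the masses of $g$ on these intervals, then
\[
\int_0^1\rho g\ge\frac{1-2\delta}2\big(\alpha a_1^2+\alpha'a_2^2\big)\ge\frac{1-2\delta}2(a_1+a_2)^2,
\]
because $1/\alpha+1/\alpha'=1$.
\end{proof}

\subsection{A self-similar switching function on the line}

Let $q=\delta^2$. For $i\ge0$ put $x_i=q^i$, $I_i=(x_{i+1},x_i)$ and $\ell_i=|I_i|$. Put also $x_{-1}=\infty$ and $I_{-1}=(1,\infty)$. Let $E_1=I_0\cup I_2\cup I_4\cup\cdots$. With $\tau=(x-x_{i+1})/\ell_i$, define
\[
\Psi(x)=\begin{cases}
-\ph x^2/2&\text{if }x\le0,\\
(-1)^i\big(\ell_i^2\,\psi(\tau)+x_{i+1}\ell_i\,\rho(\tau)\big)&\text{if }x\in\overline{I_i},\ i\ge0,\\
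-\alpha(x-1)-\ph(x-1)^2/2&\text{if }x\ge1.
\end{cases}
\]
At the left end of $I_i$ we have $|\Psi'|=\alpha x_{i+1}$. At the right end we have $|\Psi'|=\ell_i+\alpha'x_{i+1}=\alpha x_i$. So $\Psi$ is $C^1$. It is positive on $E_1$ and negative a.e.\ off $E_1$. The corrector contributes $O(q/\delta)=O(\delta)$ to $\Psi''$. Using $\ph^2-1=\ph$, we obtain
\begin{equation}\label{range}
-\ph^2-C\delta\le-\Psi''-\one_{E_1}\le\ph+C\delta\quad\text{a.e.\ in }\R.
\end{equation}
In this subsection all constants are absolute.

\begin{proposition}\label{model}
Let $H$ be $1$-Lipschitz and compactly supported on $\R$, with $H'\le0$ a.e.\ on $E_1$ and $H'\ge0$ a.e.\ off $E_1$. Then
\[
\int_\R|\Psi||H'|\ge\Big(\frac12-C_0\delta\Big)\int_\R H^2.
\]
\end{proposition}

\begin{proof}
It suffices to prove the inequality for $G=\max(H,0)$ and for $G=\max(-H,0)$. In the first case $G=0$ on $[1,\infty)$, and we put $\mathcal D=\{0,2,4,\dots\}$. In the second case $G=0$ on $(-\infty,0]$, and we put $\mathcal D=\{-1,1,3,\dots\}$. In both cases $G$ is non-increasing on $I_i$ for $i\in\mathcal D$. It is non-decreasing on the other $I_i$ and on $(-\infty,0]$.

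For $i\in\mathcal D$ let $a_i=G(x_{i+1})-G(x_i)$, with $G(\infty)=0$. Define $\Gamma_i$ on $(0,x_i)$ by $\Gamma_i=a_i$ on $(0,x_{i+1}]$ and $\Gamma_i=G-G(x_i)$ on $I_i$.

\emph{Separation of scales.} The disjoint sets $I_i\cup I_{i+1}$, $i\in\mathcal D$, cover almost all of $\{x>0:G(x)>0\}$. On the set of index $i$ we have $G\le\Gamma_i+G(x_i)$. If $i\le0$, then $G(x_i)=0$. If $i\ge1$, then $G\ge G(x_i)$ on $I_{i-1}$, so that
\[
x_iG(x_i)^2\le\frac q{1-q}\int_{I_{i-1}}G^2\le4\delta^2\int_{I_{i-1}}G^2.
\]
The triangle inequality in $L^2$ gives
\begin{equation}\label{sep}
\sum_{i\in\mathcal D}\int_0^{x_i}\Gamma_i^2\ge(1-2\delta)^2\int_0^\infty G^2.
\end{equation}

\emph{Estimate at one scale.} For $i\in\mathcal D$ with $i\ge0$, we rescale \eqref{cal} and \eqref{cor} to $I_i$. Since $\int_0^{x_i}\Gamma_i^2=\int_{I_i}\Gamma_i^2+x_{i+1}a_i^2$, we get
\begin{equation}\label{onescale}
\int_{I_i}|\Psi||G'|\ge\frac{1-2\delta}2\int_0^{x_i}\Gamma_i^2-e_i,\qquad
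e_i=\min\Big(\frac{a_i^3}{6\ph},\ \frac{3a_i}{\ell_i}\int_{I_i}G^2\Big).
\end{equation}
By \eqref{elem}, the same inequality holds for $i=-1$ with $e_{-1}=0$, and
\begin{equation}\label{left}
\int_{-\infty}^0|\Psi||G'|\ge\frac\ph2\int_{-\infty}^0G^2,\qquad G(0)^3\le3\int_{-\infty}^0G^2.
\end{equation}

\emph{Estimate of the losses.} The indices with $a_i\le\delta\ell_i$ contribute at most $3\delta\int_0^\infty G^2$ to $\sum e_i$. Suppose that some $i\ge0$ in $\mathcal D$ has $a_i>\delta\ell_i$, and let $k$ be the least such index. Within $(0,x_k)$, the function $G$ can increase only on $(0,x_{k+1})$. Its total increase there is at most $x_{k+1}\le2\delta^2\ell_k\le2\delta a_k$. Since $G(x_k)\ge0$,
\[
(1-2\delta)\sum_{i\in\mathcal D,\ i\ge k}a_i\le G(0).
\]
Consequently
\[
\sum_{i\in\mathcal D,\ i\ge k}e_i\le\frac{G(0)^3}{6\ph(1-2\delta)^3}\le\Big(\frac1{2\ph}+C\delta\Big)\int_{-\infty}^0G^2.
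\]
Add the inequalities \eqref{onescale} and the first inequality of \eqref{left}, and use \eqref{sep}. Since $\ph/2-1/(2\ph)=1/2$, the proposition follows.
\end{proof}

\subsection{Prescribing the switching function}

From now on $u^0$ is a positive constant. In \eqref{pop}, the state, the adjoint state and $S$ depend on $b$ and $m^*$ only through $V=b+m^*-u^0$:
\begin{equation}\label{sys}
\begin{aligned}
u_t-u_{xx}&=u(u^0+V-u),&u(0)&=u^0,\\
-p_t-p_{xx}&=(u^0+V-2u)p+1,\qquad&p(T)&=1.
\end{aligned}
\end{equation}
For $V=0$ we have $u=u^0$ and $p=p_0(t)>0$, and $S$ is a constant $S_0>0$.

\begin{lemma}\label{inv}
Let $(\Phi_r)$ be bounded in $W^{2,\infty}(\T)$, with $\Phi_r\to0$ in $H^2(\T)$ as $r\to0$. For small $r$ there is $V_r\in L^\infty(\T)$ whose switching function is $S_0(1+2\Phi_r)$, and $\|V_r+\Phi_r''\|_\infty\to0$.
\end{lemma}

\begin{proof}
The system \eqref{sys} is the zero set of a continuous polynomial map from $L^2(\T)\times X^2$ to $(L^2(Q)\times H^1(\T))^2$. At $(0,u^0,p_0)$ its derivative in $(u,p)$ is triangular, with invertible heat operators on the diagonal. By the implicit function theorem, $V\mapsto(u,p)\in X^2$ is smooth near $0$ in $L^2(\T)$. So is $V\mapsto S\in H^2(\T)$.

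In the direction $e^{ikx}$, the derivatives of $u$ and $p$ at $V=0$ are $\dot u(t)e^{ikx}$ and $\dot p(t)e^{ikx}$. With $\lambda=u^0+k^2$, they solve
\[
\dot u'+\lambda\dot u=u^0,\quad\dot u(0)=0,\qquad-\dot p'+\lambda\dot p=(1-2\dot u)p_0,\quad\dot p(T)=0.
\]
An integration by parts gives $u^0\int_0^T\dot p=\int_0^T\dot u(1-2\dot u)p_0$. The derivative of $S$ is therefore the Fourier multiplier
\[
\sigma_k=\int_0^T(\dot up_0+u^0\dot p)\,dt=2\int_0^Tp_0\,\dot u(1-\dot u)\,dt.
\]
For $t>0$ we have $\dot u=u^0(1-e^{-\lambda t})/\lambda\in(0,1)$. Hence $\sigma_k>0$ for all $k$, and $k^2\sigma_k\to2S_0$. So this derivative is an isomorphism from $L^2$ onto $H^2$. The inverse function theorem provides $V_r\to0$ in $L^2$ with $S=S_0(1+2\Phi_r)$.

The computation leading to \eqref{Spop} is valid for $V\in L^2$. Subtracting the same identity at $V=0$, we find
\[
2SV_r+S''=-2u^0(S-S_0)-\big(\mathcal R(u,p)-\mathcal R(u^0,p_0)\big).
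\]
By Lemma \ref{bil}, the right-hand side tends to $0$ uniformly. As $S\to S_0$ uniformly and $S''=2S_0\Phi_r''$ is bounded, the conclusion follows.
\end{proof}

\subsection{Proof of Theorem \ref{T3}(ii)}

\paragraph{Choice of the background.} Let $\delta$ be small and put
\[
\Lambda=\frac{1/2+\delta}{1/2-C_0\delta}=1+O(\delta).
\]
By \eqref{range}, we can fix $\delta$ so that $-\Lambda\Psi''-\one_{E_1}$ takes its values in a compact interval $Z\subset(-3,3)$ of length less than $\omega$, with $0$ in its interior. Below, $o(1)$ refers to $r\to0$ and is uniform in the control.

Let $E=rE_1$ and $R=r^{1/3}$. On $[-R,R]$ put $\Phi_r(x)=\Lambda r^2\Psi(x/r)$. On the complementary arc $[R,2\pi-R]$, let $\Phi_r$ be the cubic polynomial that makes it $C^1$ on $\T$. For small $r$, the two end values of this cubic are at most $-R^2/2$ and are $O(R^2)$. At both ends it decreases into the arc, with slope $O(R)$. Its four Bernstein coefficients are therefore at most $-R^2/2$ and are $O(R)$. Thus
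\begin{equation}\label{far}
\Phi_r\le-R^2/2\quad\text{and}\quad\Phi_r''=O(R)\qquad\text{on }(R,2\pi-R).
\end{equation}
The family $(\Phi_r)$ satisfies the hypotheses of Lemma \ref{inv}. For small $r$ the function $-\Phi_r''-\one_E$ takes its values in $Z$. We set
\[
b=u^0+V_r-\one_E.
\]
For small $r$ we have $\|b-u^0\|_\infty\le3$ and $\osc b\le\omega$. The switching function at $m^*=\one_E$ is $S_0(1+2\Phi_r)$.

\paragraph{Global optimality.} Let $m\in\M$ with $V_0=|E|$, and suppose that $h=m-\one_E\ne0$. Then $\mathcal C:=\int|\Phi_r||h|>0$. Let $H$ be the primitive of $h$ that vanishes at $\pi$, and let $\mu$ be the integral of $h$ over $[R,2\pi-R]$. On that arc $h\ge0$, so $|H|\le\mu$ there. We have $\mu\le|E|\le r$, and $\mu\le2\mathcal C/R^2$ by \eqref{far}. Hence
\[
\mu^2\le2r^{1/3}\,\mathcal C.
\]
The function $\tilde H=\operatorname{sgn}(H)(|H|-\mu)_+$ is supported in $[-R,R]$, and a.e.\ its derivative is either $h$ or $0$. Applying Proposition \ref{model} to $x\mapsto\tilde H(rx)/r$, extended by zero, we get
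\[
\big(\tfrac12+\delta\big)\|\tilde H\|_2^2\le\mathcal C.
\]
Since $|H-\tilde H|\le\mu$ and $\|\tilde H\|_1\le\sqrt{2R}\,\|\tilde H\|_2$, it follows that
\[
\|H\|_2^2\le\Big(\frac2{1+2\delta}+o(1)\Big)\mathcal C,\qquad\|H\|_1=o(1)\sqrt{\mathcal C}.
\]
The constant in Proposition \ref{exp} does not depend on $r$, because $\|b\|_\infty\le u^0+3$. That proposition gives
\[
\J(m)-\J(\one_E)\le S_0\Big(-2+\frac2{1+2\delta}+o(1)\Big)\mathcal C.
\]
For small $r$ the right-hand side is negative. So $\one_E$ is the unique maximiser.

\paragraph{Trigonometric polynomials.} Let $b_n$ be the Fej\'er means of $b$. They obey the same two bounds and converge to $b$ in $L^2$. Let $m_n$ be any maximiser for $b_n$. Since $X$ embeds compactly in $C(\overline Q)$, the payoff is continuous under weak-$*$ convergence of $b+m$. Every weak-$*$ limit point of $(m_n)$ is therefore a maximiser for $b$, and so $m_n\rightharpoonup\one_E$. Total variation is lower semicontinuous and $\one_E\notin BV(\T)$. Hence the total variation of $m_n$ tends to infinity. \qed

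\section{Conclusion}

\subsection{Limits of the method}

For time-independent controls on the circle, and under the hypotheses of \cite{M}, the word ``measurable'' in the bang-bang theorem can be replaced by ``lacunary'' and by nothing stronger. Our arguments use this setting in an essential way. They rely on the fact that the leading quadratic term of $\J$ is a local expression in the primitive $H$. This is lost in higher dimension and for time-dependent controls.

\subsection{Some open questions}

The case $\osc b=2+\sqrt5$ remains open. In our construction the ratio $q$ tends to $0$ as $\omega$ decreases to the threshold, and it would be interesting to find the largest ratio allowed by a given $\omega$.

The example of Theorem \ref{T3}(ii) has small mass and a single accumulation point. To obtain arbitrary lacunary sets in Theorem \ref{T1}, we used a strongly concave payoff and a variable competition coefficient. We do not know which lacunary sets occur in problem \eqref{pop} itself.

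\appendix
\section{Proofs of the technical lemmas}

\subsection{Proof of Lemma \ref{bil}}\label{A1}

By density we may assume that $u$ and $p$ are smooth. An integration by parts in time gives
\[
\partial_x\int_0^Tu_tp\,dt=\big[u_xp\big]_{t=0}^{t=T}+\int_0^T(u_tp_x-u_xp_t)\,dt,
\]
and the same holds with $u$ and $p$ exchanged. Moreover
\[
\partial_x\int_0^Tu_xp_x\,dt=\int_0^T(u_{xx}p_x+u_xp_{xx})\,dt.
\]
The boundary terms are controlled in $L^2(\T)$ by the embedding of $X$ in $C([0,T];H^1)$. Every integrand, here and in $\mathcal B$ itself, is a sum of products of a factor in $L^2(Q)$ and a factor in $L^2(0,T;L^\infty)$. Hence $\|\mathcal B(u,p)\|_{H^1}\le C\|u\|_X\|p\|_X$. \qed

\subsection{Proof of Lemma \ref{hardy}}\label{A2}

Replacing $\zeta$ by $\zeta/L$, we may assume $L=1$. Cut each component of $\T\setminus A$ at its midpoint, and cut each half dyadically towards $A$. This gives a partition into arcs $J$ on which $|J|\le d\le2|J|$.

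By \eqref{lac}, the points of $\partial E$ within distance $|J|/2$ of $J$ are $\gamma|J|/2$-separated. There are thus at most $1+4/\gamma$ of them. It follows that $|\{x\in J:\dist(x,\partial E)<\sigma\}|\le C\sigma$ for every $\sigma>0$. With \eqref{low}, this gives
\[
|\{x\in J:|\Phi_0(x)|<\lambda\}|\le C\lambda/|J|\qquad\text{for every }\lambda>0.
\]
Taking $\lambda=\|\zeta\|_{L^\infty(J)}$, we obtain
\[
\int_J\big(|\zeta|-|\Phi_0|\big)_+\le\frac C{|J|}\|\zeta\|_{L^\infty(J)}^2\le C\int_J\Big(\zeta'^2+\frac{\zeta^2}{d^2}\Big).
\]
Sum over $J$ and apply Hardy's inequality $\int\zeta^2/d^2\le4\int\zeta'^2$, which holds because $\zeta$ vanishes on $A$. \qed

\end{document}
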